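# Domino-Parity Separation One Edge Away from Planarity

Claude

*Autonomous unpublished manuscript*

Letchford (2000) separates the domino-parity inequalities for the traveling salesman problem in polynomial time at points of the subtour-elimination polytope with planar support. Cook et al. (2007) apply his algorithm to other points after eliminating edges of small total LP weight. We ask when the eliminated edges can be taken into account exactly, for points of the same polytope. If at most $k$ edges of total weight at most $\theta$ are eliminated, where $k$ and $\theta<1$ are fixed, then a most violated inequality can be found in polynomial time. Unless P = NP, neither restriction can be dropped. In particular, deciding whether a domino-parity inequality is violated is NP-complete when the support graph is a planar graph plus a single edge. For any number of eliminated edges, the largest violation can be approximated in polynomial time with additive error at most their total weight. On toroidal support graphs, for every fixed $0<\gamma<1$, it is NP-hard to distinguish a violation of at least $1-\gamma$ from no violation. The largest possible violation is one.

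*Key words:* traveling salesman problem; separation; domino-parity inequalities; planarization; computational complexity

## 1. Introduction

An instance of the symmetric *traveling salesman problem* (TSP) assigns costs to the edges of a complete graph on a node set $V$ and asks for a cheapest Hamiltonian cycle. Exact codes follow Dantzig et al. (1954) in solving a linear-programming (LP) relaxation and strengthening it with valid inequalities that its solution $x$ violates. Finding such an inequality in a given class is the *separation problem*. Its difficulty can depend on the *support graph* $G^*$, formed by the edges with $x_e>0$.

Extending work of Fleischer and Tardos (1999), Letchford (2000) defined the *domino-parity* (DP) inequalities, which include the comb inequalities. He separated them in polynomial time when $x$ lies in the subtour-elimination polytope and $G^*$ is planar. Since large instances seldom have planar support, Boyd et al. (2001) and Cook et al. (2007) run the algorithm on a planar substitute. One method of Cook et al. deletes a set $Z$ of edges, whose total weight they observed to be small in most cases. Violated inequalities can be lost in this step.

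It is natural to ask whether the loss is avoidable: if $Z$ is small, can DP inequalities still be separated exactly? We answer this for every pair of fixed bounds on the size and the weight of $Z$. Separation is polynomial if the size is bounded and the bound on the weight is below one (Theorem 2). For all other positive bounds it is NP-complete (Corollary 6), and a single edge of weight one is enough for hardness (Theorem 5). With four edges of total weight one, on a torus, it is hard even to detect inequalities whose violation is almost the largest possible (Theorem 7).

The closest hardness result is that of Finet and Drouin-Touchette (2026), who prove that comb separation is NP-hard at half-integral points with nonplanar support. They give no bound on the distance from planarity, and they explain that their theorem does not automatically carry over to DP inequalities. Like them, we use teeth to impose Boolean relations and gadgets that a handle cannot divide. On arbitrary support graphs, polynomial algorithms are known for maximally violated mod-2 cuts (Caprara et al. 2000) and for simple DP inequalities (Fleischer et al. 2006). A jump in complexity caused by one added edge is known for the crossing number (Cabello and Mohar 2013).

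Section 2 reviews DP inequalities and presents the algorithms. Section 3 turns a weighted graph without degree constraints into an LP solution, and Section 4 shows how dominoes that wrap around a cylinder tie distant edges together. These two tools yield the one-edge theorem in Section 5 and the theorem on the torus in Section 6.

## 2. DP Inequalities and Edge Elimination

We write $\delta(S)$ for the *cut* formed by the edges leaving $S\subseteq V$, allowing the empty cut. We write $E(S:T)$ for the edges between disjoint sets $S$ and $T$, and $x(F)$ for $\sum_{e\in F}x_e$. With $n=|V|$, the *subtour-elimination polytope* SEP($n$) consists of the vectors $x\ge0$ with $x(\delta(S))\ge2$ for all $\varnothing\ne S\subsetneq V$, and with equality when $|S|=1$. Throughout this section $x\in\mathrm{SEP}(n)$ is rational and $G^*=(V,E^*)$.

For a partition $\Pi$ of $V$, let $x(\Pi)$ be the total weight of the edges that join different parts. A *domino* $D$ is a partition into three nonempty parts $A,B,C$, often written as the pair $\{A,B\}$. Its *semicuts* are $E(A:B)$, $E(B:C)$, and $E(A:C)$, and its *weight* is

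$$w(D)=x(D)-3=\tfrac12\sum_{S\in\{A,B,C\}}\bigl(x(\delta(S))-2\bigr)\ge0. \tag{1}$$

Take a family $\mathcal T$ of an odd number of dominoes, one semicut from each, and an edge set $F$. Suppose that the symmetric difference of $F$ and these semicuts is a cut $\delta(H)$. The *DP inequality* $(F,\mathcal T)$, with *handle* $H$, is

$$x(F)+\sum_{D\in\mathcal T}w(D)\ge1. \tag{2}$$

We call the left-hand side its *cost*, and one minus the cost its *violation*. Let $\lambda(x)\in[0,1]$ be the largest violation, or zero if no DP inequality is violated.

Two semicuts of a domino differ by a cut, so the choice among them affects only $H$. This is the rotation of Boyd et al. (2001). Equal dominoes can be removed in pairs without raising the cost (Cook et al. 2007). Edges outside $E^*$ can be put in $F$ at no cost, so we take all edge sets inside $E^*$.

A violated inequality uses only dominoes of weight less than one, which we call *light*. Every domino satisfies

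$$w(D)+x(E(A:B))=x(\delta(A))+x(\delta(B))-3\ge1, \tag{3}$$

so the semicuts of a light domino are nonempty. By (1), each of its parts has cut weight less than four, and therefore induces a connected subgraph. These facts do not use the degree equations.

The cuts of weight less than twice the minimum can be listed in polynomial time (Nagamochi et al. 1997). Hence so can the light dominoes. In particular, deciding whether $\lambda(x)>0$ is in NP.

### 2.1. Dominoes in the Planar Subgraph

Let $Z\subseteq E^*$ be such that $P=G^*-Z$ is planar and $\theta=x(Z)<1$. Then $P$ is connected. Fix a plane drawing and a spanning tree of $P$.

For $J\subseteq E^*$, let $\partial J$ be the set of faces of $P$ whose boundary walk uses edges of $J$ an odd number of times. Let $\pi(J)\in\mathbb Z_2^Z$ record the parity of $J$ on the fundamental cycle of each edge of $Z$. The face boundaries and these cycles span the cycle space of $G^*$. Thus $J$ is a cut if and only if $\partial J=\varnothing$ and $\pi(J)=0$.

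**Lemma 1.** *If $J$ is a semicut of a light domino $D$, then $|\partial J|\le4$. If $|\partial J|>2$, then $w(D)\ge1-\theta$.*

**Proof.** Suppose the subgraphs of $P$ induced by the three parts have $g$ components in all. Each component has cut weight at least two in $G^*$. An edge between two components either joins different parts or lies in $Z$. Hence $g\le3+w(D)+\theta<5$.

A closed walk that misses one of the parts uses $J$ an even number of times. So every face in $\partial J$ touches a component of each part. Three disjoint connected subgraphs of a plane graph touch at most two common faces, since adding a node in each of three such faces would give a planar graph with a $K_{3,3}$ minor.

If $g=3$, it follows that $|\partial J|\le2$. If $g=4$, there are two ways to select a component of each part, so $|\partial J|\le4$, and the bound on $g$ gives $w(D)\ge1-\theta$. □

### 2.2. The Shortest-Path Problem

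An *item* is an edge of $G^*$ or a light domino. An edge $e$ has cost $x_e$ and *signature* $(\partial\{e\},\pi(\{e\}),0)$. A domino $D$ with semicut $J$ has cost $w(D)$ and signature $(\partial J,\pi(J),1)$. Signatures are added modulo two. A set of items forms a DP inequality exactly when its signatures sum to $(\varnothing,0,1)$.

Recording parities in the nodes of a shortest-path problem is a standard device (Barahona and Mahjoub 1986, Erickson and Nayyeri 2011). Fang et al. (2026) treat binary systems in which few columns have more than two nonzeros. Here there may be many items with more than two faces, but Lemma 1 limits how many of them a violated inequality can use.

**Algorithm 1.** Separation with Eliminated Edges

*Require:* $x\in\mathrm{SEP}(n)$, $G^*-Z$ is planar, and $\theta=x(Z)<1$.

1. List the items and set $\rho\leftarrow\lceil1/(1-\theta)\rceil$.
2. Create a node for every triple $(T,\pi,b)$, where $T$ is a set of at most $4\rho$ faces, $\pi\in\mathbb Z_2^Z$, and $b\in\mathbb Z_2$.
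3. Whenever two nodes differ by the signature of an item, join them by an edge whose length is the cost of that item.
4. Find a shortest path from $(\varnothing,0,0)$ to $(\varnothing,0,1)$.
5. If there is a path of length less than one, **return** the items it uses an odd number of times. Otherwise report that no DP inequality is violated.

**Theorem 2.** *Suppose we are given $x\in\mathrm{SEP}(n)$ and $Z\subseteq E^*$ such that $G^*-Z$ is planar and $\theta=x(Z)<1$.*

*(a) Algorithm 1 finds a most violated DP inequality, if one is violated, in $2^{|Z|}n^{O(1/(1-\theta))}$ arithmetic operations.*

*(b) If $\lambda(x)>\theta$, then a DP inequality with violation at least $\lambda(x)-\theta$ can be found in polynomial time, whatever the size of $Z$.*

**Proof.** Any path in Step 4 gives a DP inequality whose cost is at most the length of the path. Conversely, take a violated inequality. By Lemma 1, fewer than $\rho$ of its items have more than two faces, and their sum has at most $4\rho$ faces. Add these items first, and add the others as follows.

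If the current face set is nonempty, some unused item contains one of its faces, and adding that item does not enlarge the set. If the current set is empty, add any unused item, which gives at most two faces. The partial sums form a walk in the graph of Steps 2 and 3. That graph has $2^{|Z|}n^{O(\rho)}$ nodes and edges, which proves (a).

For (b), ignore $\pi$, and discard the edges of $Z$ and all items and nodes with more than two faces. This is Letchford's odd-cycle problem, with the dominoes weighed in $G^*$. A most violated inequality has cost $1-\lambda(x)<1-\theta$, so by Lemma 1 none of its dominoes is discarded. The shortest path therefore gives items of cost at most $1-\lambda(x)$ whose symmetric difference agrees with some cut on the edges of $P$. Adding a subset of $Z$ to $F$ makes it agree on $E^*$, at an extra cost of at most $\theta$. □

## 3. Safe Expansion

Our reductions need sets of nodes that a handle can divide freely but a domino cannot divide at all. We first assume that such sets are available, and then build them inside SEP($n$).

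A *skeleton* $\Gamma$ is a loopless multigraph with two kinds of connections: *edges*, which have positive rational weights $c_e$, and unweighted *links*. The node sets of the components formed by the links are the *clusters*. We require that

- there are at least three clusters;
- every edge joins different clusters;
- in the *cluster graph*, obtained by shrinking each cluster to a node, every nonempty proper node set has cut weight at least two.

DP inequalities of $\Gamma$ are defined as in Section 2, with $c$ in place of $x$. Links do not belong to cuts or semicuts. The parts of each domino must be unions of clusters, while the handle may be any set of nodes. We define $\lambda(\Gamma)$ accordingly.

**Theorem 3.** *The vector $x$ constructed from $\Gamma$ in Section 3.1 lies in $\mathrm{SEP}(n)$, and $\lambda(x)=\lambda(\Gamma)$. If this value is positive, it is attained by an inequality whose handle and dominoes do not divide the mesh of any node that has no links.*

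The construction takes time polynomial in the size and the total weight of $\Gamma$.

### 3.1. Building the Meshes

First replace each edge $e$ by $\lceil2c_e\rceil$ parallel edges that share its weight equally. This preserves $\lambda(\Gamma)$, and now all weights are at most $1/2$.

A node that meets $d$ edges and links is replaced by a *mesh*. We start from the antiprism on $\mathbb Z_{10d}$, with edges $\{i,i+1\}$ and $\{i,i+2\}$, drawn in a disc with the even nodes on the boundary. Number the edges and links at the node $j=0,\dots,d-1$, in cyclic order if $\Gamma$ comes with a drawing.

- If the $j$th connection is a link, subdivide the four edges of the path $10j,10j+2,\dots,10j+8$. Match the four new nodes to those at the other end of the link by four *rungs*.
- If it is an edge, split $i=10j$ into two nodes, one adjacent to $i-2,i-1$ and the other to $i+1,i+2$. Join them by a *port edge*.

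Rungs and port edges are called *unit edges*, and they form a matching. The other edges so far are *mesh edges*. In each mesh they form a connected spanning graph with even degrees. Let $x^0$ be $1$ on unit edges and $1/2$ on mesh edges, so that every node has $x^0$-degree two.

For an edge of $\Gamma$ of weight $c$, with port edges $uv$ and $u'v'$, add the twin *connectors* $uu'$ and $vv'$ and set

$$x_{uu'}=x_{vv'}=c/2,\qquad x_{uv}=x_{u'v'}=1-c/2.$$

Elsewhere let $x=x^0$. All degrees are still two.

If $\Gamma$ is drawn on a surface without crossings, we put each mesh in a small disc and run the rungs and connectors side by side along their link or edge. The support graph of $x$ is then drawn without crossings in a thin neighborhood of $\Gamma$.

### 3.2. Proof of Safe Expansion

We also use the word cluster for the node set $Q$ of the corresponding meshes. Note that $|Q|\ge10$. A set is *small* if it consists of one node or of the two ends of a unit edge.

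**Claim 1.** *Let $\varnothing\ne S\subsetneq Q$. Then $x^0(\delta(S))=2$ if $S$ or $Q\setminus S$ is small, and $x^0(\delta(S))\ge3$ otherwise.*

**Proof.** Small sets have cut weight two. All cut weights are integers, because the mesh edges have even degrees. It remains to show that $S$ is small when $|S|\le|Q|/2$ and $x^0(\delta(S))\le2$.

At most two unit edges leave $S$. Adding their outer ends to $S$ does not raise the cut weight, and it leaves at least three nodes outside. Now contract all unit edges. We obtain a union of subdivided antiprisms, in which linked antiprisms share four subdivision nodes, and a cut with at most four edges. At least two nodes lie outside the image of $S$, so it suffices to show that one side of this cut is a single node.

In an antiprism, a cut with at least two nodes on each side has more than four edges. Indeed, an interval has six. Any other set cuts at least four edges $\{i,i+1\}$, and it either cuts all of them or also cuts an edge $\{i,i+2\}$.

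Suppose our cut separates two original nodes of some antiprism. Then it separates one original node $a$ from the others, and all its edges lie on the four, possibly subdivided, edges at $a$. A subdivision node next to $a$ is joined through the other antiprism to three more shared nodes, and one of these lies on an edge that avoids $a$. So all nodes other than $a$ are on one side.

Otherwise, the original nodes of each antiprism lie on one side. Two linked antiprisms on different sides would give eight cut edges, so all original nodes are on the same side. Each shared node on the other side gives four cut edges, so there is only one. □

A partition *divides* a set if the set meets more than one part. Suppose $\Pi$ divides only one cluster $Q$. If a port edge of $Q$ joins different parts, then so does one of its connectors. Therefore

$$x(\Pi)\ge x^0(\Pi). \tag{4}$$

**Claim 2.** *We have $x\in\mathrm{SEP}(n)$.*

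**Proof.** A cut that divides no cluster is a cut of the cluster graph. For a cut that divides one cluster, use (4) and Claim 1. A cut that divides two or more clusters has weight at least three, since $x\ge\frac34x^0$. □

Say that $\Pi$ *barely divides* $Q$ if it divides $Q$ into two pieces, one of which is a small set $U$. The edges inside $Q$ then contribute $2$ to $x(\Pi)$, unless $U$ is one end of a port edge, in which case they contribute $2-c/2\ge7/4$. Moving $U$ to the part containing $Q\setminus U$ lowers $x(\Pi)$ by at least $3/2$, since each connector has weight at most $1/4$. If $Q$ is divided in any other way, its edges contribute at least $3$ to $x^0(\Pi)$, and hence at least $9/4$ to $x(\Pi)$.

**Claim 3.** *Every light domino $D$ is of one of the following types.*

1. *It divides no cluster.*
2. *It is $\{\{u\},\{v\}\}$ for a unit edge $uv$, and so has weight $1-x_{uv}$.*
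3. *One of its semicuts is a single connector.*
4. *It has weight at least $1/2$, and one of its semicuts contains exactly one mesh edge.*

**Proof.** We have $x(D)<4$. Suppose first that $D$ divides more than one cluster. By the bounds above it divides exactly two, both barely, with small pieces $U_1$ and $U_2$. Moving both pieces gives a partition of value less than one, which must have a single part. Hence $U_1$ and $U_2$ are parts of $D$. They are adjacent, so they lie in the two port edges of one skeleton edge, say of weight $c$. If $|U_1|=2$, then

$$x(D)=x(\delta(U_1))+x(\delta(U_2))-x(E(U_1:U_2))\ge(2+c)+2-c=4.$$

The same holds for $U_2$. So both are single nodes, and $D$ is of type 3.

Next suppose that $D$ divides only $Q$, into two pieces. The third part $C$ is a union of clusters, and the connectors in $\delta(C)$ contribute at least two to $x(D)$. The edges inside $Q$ thus contribute less than two, so one piece is an end $u$ of a port edge. Moving $u$ gives a partition of value less than $5/2$, which has at most two parts. Hence $\{u\}$ is a part of $D$. The nonempty semicut $E(\{u\}:C)$ is the connector at $u$, and $D$ is of type 3.

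Finally suppose that $D$ divides only $Q$, into three pieces. By (4), their cut weights under $x^0$ are $2,2,3$ or $2,2,2$. In the first case $w(D)\ge1/2$, and the edges between the first two pieces have $x^0$-weight $1/2$. This is type 4.

In the second case each piece is small or has a small complement in $Q$, and they cannot all be small. So two of the pieces are the ends $u,v$ of a unit edge. Let $W$ be the union of the other clusters that lie in the part of $u$ or of $v$. If $W\ne\varnothing$, it sends weight at least $2-1/2$ to the third part, while the edges inside $Q$ contribute at least $11/4$. The total exceeds four. Thus $W=\varnothing$, and $D$ is of type 2. □

**Claim 4.** *We have $\lambda(x)\le\lambda(\Gamma)$.*

**Proof.** Let $(F,\mathcal T)$ be violated by $x$ and have no repeated dominoes. Use the semicuts named in Claim 3, taking $\{uv\}$ for type 2, and let $H$ be the handle.

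A mesh edge in $F$ or a domino of type 4 costs at least $1/2$, so at most one such item occurs. If one occurs, then $\delta(H)$ contains exactly one mesh edge, contrary to the even degrees. So none occurs, and $H$ is a union of meshes.

Port edges are then outside $\delta(H)$. Thus a port edge is in $F$ if and only if its domino is in $\mathcal T$. Together they cost one, so neither is present. No rung is in $F$, so the domino of a rung is present exactly when the rung is in $\delta(H)$. The number of these dominoes is a multiple of four.

By (3), a domino of type 3 with connector $e$ has weight at least $1-x_e\ge3/4$, so there is at most one. Suppose there is one. The cut $\delta(H)$ and all other semicuts contain both or neither of $e$ and its twin. Hence $F$ contains one of the two, and the cost is at least $(1-x_e)+x_e=1$, a contradiction.

After the rung dominoes are removed, we are left with an odd number of dominoes of type 1 and a set $F$ made of twin pairs. They form a DP inequality of $\Gamma$ with the same cost. □

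Conversely, a DP inequality of $\Gamma$ lifts to one for $x$. Replace nodes by meshes and edges by twin connectors, and add the four rung dominoes, of weight zero, for every link that leaves the handle. The cost is unchanged, the number of dominoes stays odd, and no mesh without links is divided. This completes the proof of Theorem 3.

## 4. Dominoes Around a Cylinder

We now describe skeletons in which DP separation becomes a cut problem with the side condition that certain pairs of edges be cut together.

A *cylinder* with $N\ge4$ tracks and $m$ stages has nodes $(j,k)$ for $0\le j\le3m$ and $k\in\mathbb Z_N$. The nodes with a common $j$ form *column* $j$. The path $(0,k),\dots,(3m,k)$ is *track* $k$, and the strip between tracks $k$ and $k+1$ is *lane* $k$.

*Stage* $i$ runs from column $3i-3$ to column $3i$. Write $u_k=(3i-2,k)$ and $v_k=(3i-1,k)$ for the nodes of its two *inner* columns. A stage is specified by two different lanes $p,q$ and a direction, and it has two extra edges, its *diagonals*:

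$$\text{up: }\ u_pv_{p+1},\ u_qv_{q+1};\qquad\qquad\text{down: }\ u_{p+1}v_p,\ u_{q+1}v_q.$$

To define the weights, choose $\varepsilon\ge0$ and numbers $a_k>3m\varepsilon$ with $\sum_k a_k=1$. Let $f$ be the unit flow from column $0$ to column $3m$ that starts with $a_k$ on track $k$ and carries $3\varepsilon$ on every diagonal. A track loses at most $3\varepsilon$ in a stage, so $f$ is positive on all track edges. Set $c_e=f_e+4\varepsilon$ on track $0$ and $c_e=f_e$ on all other edges.

A *closed cylinder* is obtained by adding one or more columns, of any sizes, at each end. We add edges of positive weight between the newly consecutive columns, and *return edges* of positive weight from the last column to the first. The edges between two cyclically consecutive columns form a *gap*. Every new gap must have weight at least one. The gap entering column $0$, the gap leaving column $3m$, and the gap $R$ of return edges must have weight exactly one.

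A 0/1 coloring $\varphi$ of the nodes *cuts* an edge if its ends get different colors. The coloring is *legal* if in every stage it cuts both diagonals or neither. Its *cost* is the weight of the cut edges outside $R$ plus the weight of the uncut edges in $R$.

To form a skeleton $\Gamma$, add in each stage the links $u_ku_{k+1}$ and $v_kv_{k+1}$ for $k\notin\{p,q\}$, and contract the diagonals. Link the nodes of every column that is not inner into a path, in their natural order. These columns are the *plain* clusters. With $I$ the cyclic interval $\{p+1,\dots,q\}$, the inner columns of stage $i$ form the two clusters

$$A_i=\{u_k:k\in I\}\cup\{v_k:k\notin I\},\qquad B_i=\{u_k:k\notin I\}\cup\{v_k:k\in I\}.$$

Each contains one contracted diagonal, and its links form a path. The domino $D_i=\{A_i,B_i\}$ has the semicut $\{u_kv_k:k\in\mathbb Z_N\}$. Its third part is held together only by the return edges.

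**Lemma 4.** *For a closed cylinder, $\Gamma$ is a skeleton, and $\lambda(\Gamma)=\max(0,1-\kappa)$, where $\kappa$ is the least cost of a legal coloring.*

We prove this in two steps, first reducing the dominoes to a short list and then translating inequalities into colorings.

### 4.1. Reducing the Dominoes

All of the flow passes once through $A_i$, except for the $3\varepsilon$ on the diagonal in $B_i$. Track $0$ has two edges in $\delta(A_i)$. The same holds with the two clusters exchanged, so

$$c(\delta(A_i))=c(\delta(B_i))=2+2\varepsilon,\qquad c(\delta(A_i\cup B_i))=2+8\varepsilon,\qquad w(D_i)=6\varepsilon. \tag{5}$$

If a partition of the clusters separates two consecutive plain clusters, then the gap or stage between them contributes at least one to its value. For a stage this follows from the unit flow. A cut that separates two plain clusters does so at least twice around the cycle. Any other nonempty cut of the cluster graph contains one of the cuts in (5). Hence $\Gamma$ is a skeleton.

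Let $D_0$ be the domino whose parts are the original cylinder, the columns added before it, and the columns added after it. It has weight zero and semicut $R$.

**Claim 5.** *If $\lambda(\Gamma)>0$, it is attained with $\mathcal T\subseteq\{D_0,D_1,\dots,D_m\}$.*

**Proof.** With parallel edges merged, the cluster graph is a cycle in which, for each stage, one edge $MM'$ is replaced by the triangles $MA_iB_i$ and $M'A_iB_i$. Let $D$ be a domino of a most violated inequality.

Suppose no such triangle meets all three parts of $D$. Then a semicut $J$ of $D$ meets every triangle in an even number of edges. The triangles and one cycle through $R$ span the cycle space, so either $J$ or $J\,\Delta\,R$ is a cut. The parts of $D$ are connected and pairwise adjacent, so some cycle meets $J$ exactly once. Thus $J\,\Delta\,R$ is a cut, and we may replace $D$ by $D_0$ without changing $F$.

Otherwise, we may name the plain neighbors of some stage so that $M,A_i,B_i$ lie in different parts. If $M'$ is in the part of $M$, then connectedness of the parts gives $D=D_i$.

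If not, we may assume by symmetry that $M'$ is in the part of $B_i$. Then $A_i$ is a whole part, and $E(A_i:M)$ is a semicut. The value $c(D)$ counts $\delta(A_i)$ and $E(B_i:M)$. It also counts weight at least one outside the stage, because $M$ and $M'$ are separated. Hence $w(D)\ge c(E(B_i:M))$. The gap $E(A_i:M)\cup E(B_i:M)$ differs from $R$ by a cut. So we may replace $D$ by $D_0$ and $F$ by $F\,\Delta\,E(B_i:M)$ without raising the cost.

After treating every domino, remove equal dominoes in pairs. □

### 4.2. From Handles to Colorings

An inequality as in Claim 5 is determined by its handle $H$ and by indicators $z_0,\dots,z_m$ of its dominoes, which have an odd sum. Let $\chi_H$ be the indicator of $H$, taking the same value on both ends of a contracted diagonal. Color the closed cylinder by

$$\varphi(v)=\chi_H(v)+\sum\bigl(z_i: 1\le i\le m,\ v\text{ lies after column }3i-2\bigr)\pmod 2. \tag{6}$$

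The diagonals of stage $i$ are cut exactly when $z_i=1$. So $\varphi$ is legal, and by (5) the cut diagonals weigh as much as the chosen dominoes.

The set $F$ is the symmetric difference of $\delta(H)$ and the chosen semicuts. Thus an edge of $\Gamma$ outside $R$ is in $F$ exactly when $\varphi$ cuts it. A return edge $uv$ is in $F$ exactly when $\chi_H(u)+\chi_H(v)+z_0$ is odd. As $z_0+\dots+z_m$ is odd, this says that $\varphi(u)=\varphi(v)$.

The inequality and the coloring therefore have the same cost. Conversely, a legal coloring determines $z_1,\dots,z_m$ by its diagonals, $z_0$ by parity, and $H$ by (6). This proves Lemma 4.

In both applications we give the lanes *labels*, each label occurring at least twice. A *round* consists of one stage for each pair of lanes with the same label. Suppose a legal coloring cuts no track edge in some round, so that track $k$ has a single color $y_k$ there. Call lane $k$ *on* if $y_k\ne y_{k+1}$. Legality then says that lanes with the same label are all on or all off.

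## 5. One Extra Edge

The next result shows that both restrictions needed to make Theorem 2(a) polynomial are essential.

**Theorem 5.** *Fix a rational $0<\gamma\le1$. Deciding whether a point $x\in\mathrm{SEP}(n)$ violates a DP inequality is strongly NP-complete, even if the input includes both*

- *an edge $e$ such that $G^*-e$ is planar, and*
- *an edge set $Z$ such that $G^*-Z$ is planar and $x(Z)\le\gamma$.*

We reduce from positive one-in-three satisfiability. Its input is a list of clauses, each a set of three variables, and the question is whether some assignment makes exactly one variable of each clause true. This problem is NP-complete (Schaefer 1978; Garey and Johnson 1979, problem LO4). List every clause twice, and number the clauses $0,\dots,h-1$.

Take $N=4h$ tracks. Label lanes $4j,4j+1,4j+2$ with the variables of clause $j$, and label lane $4j+3$ with a new symbol $\star$. The cylinder consists of $N$ rounds, with direction up for variable labels and down for $\star$. With $m$ the total number of stages, set

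$$\varepsilon=1\big/\bigl\lceil N(3m+2)(6m+5)/\gamma\bigr\rceil,\qquad a_k=(3m+1)\varepsilon\quad(k\ne1).$$

Track $1$ starts with the rest of the unit flow, which is at least $(3m+1)\varepsilon$.

Close the cylinder with a node $s$ joined to all of column $0$, a node $t$ joined to all of column $3m$, and one return edge $ts$ of weight one. Extend $f$ to a unit flow from $s$ to $t$. Every edge other than $ts$ carries at least $\varepsilon$. On the new edges let $c=f$, with two exceptions. The edge $e^+$ from $s$ to track $0$ gets weight $f+\varepsilon$, and the edge $e^-$ from $s$ to track $N-1$ gets weight $f-\varepsilon>0$.

**Claim 6.** *There is a legal coloring of cost less than one if and only if the clauses have a one-in-three assignment.*

**Proof.** A coloring of cost less than one cuts $ts$, so we may assume $\varphi(s)=0$ and $\varphi(t)=1$. Call an edge other than $ts$ *descending* if the flow crosses it from color $1$ to color $0$. By flow conservation, the cost of such a coloring is

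$$1+2\sum_{e\text{ descending}}f_e+\sum_{e\ne ts\text{ cut}}(c_e-f_e). \tag{7}$$

Here $c_e-f_e$ is $-\varepsilon$ on $e^-$, at least $\varepsilon$ on $e^+$ and on track $0$, and zero elsewhere. So (7) is less than one exactly when no edge is descending, all of track $0$ has color $0$, and all of track $N-1$ has color $1$.

Suppose a legal coloring has these properties. Each of the other $N-2$ tracks changes color at most once, so in some round no track edge is cut. Let $y$ give the colors in that round. Lane $N-1$ is on, and therefore all $\star$-lanes are on. Their diagonals are not descending, so $y_{4j}=0$ and $y_{4j+3}=1$ for every $j$. The up diagonals give

$$0=y_{4j}\le y_{4j+1}\le y_{4j+2}\le y_{4j+3}=1.$$

Exactly one lane of each clause is on. Making a variable true when its lanes are on gives the required assignment.

Conversely, given such an assignment, color each track with a single color. Let $y_{4j},\dots,y_{4j+3}$ rise from $0$ to $1$ at the lane of the true variable of clause $j$. This coloring is legal and has the three properties, so its cost is $1-\varepsilon$. □

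Apply Theorem 3 to the skeleton of this closed cylinder, and then shrink the meshes of $s$ and $t$ back to single nodes. Both meshes have cut weight two, so the result $x$ lies in the subtour-elimination polytope. Any DP inequality for $x$ lifts to the unshrunken point with the same cost. Since $s$ and $t$ have no links, the last statement of Theorem 3 shows that shrinking loses nothing. Thus $\lambda(x)=\lambda(\Gamma)$. By Lemma 4 and Claim 6, this is positive exactly when a one-in-three assignment exists. All coordinates of $x$ are multiples of $\varepsilon/4$, and $1/\varepsilon$ is a polynomially bounded integer.

It remains to check planarity. The skeleton is drawn without crossings on a torus, with each column on its own meridian circle, and without the return edge it lies in an annulus. The support graph minus the connectors of $ts$ is therefore planar, and it stays planar when two connected meshes are contracted. Those connectors merge into the single edge $e=st$, with $x_e=1$.

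Let $Z$ consist of the connectors that come from the tracks other than track $1$, including the edges that join these tracks to $s$ and $t$. There are fewer than $N(3m+2)$ such skeleton edges, each of weight at most $(6m+5)\varepsilon$, so $x(Z)\le\gamma$. The remaining edges pass once through each cluster, and the links of each cluster form a path. What remains of the skeleton is thus connected and has exactly one cycle. Its thin neighborhood on the torus is an annulus, so $G^*-Z$ is planar. This completes the proof of Theorem 5.

Together with Theorem 2(a), this gives the classification announced in the introduction.

**Corollary 6.** *Fix $k\in\{1,2,\dots\}\cup\{\infty\}$ and a rational $\theta>0$. Consider inputs $x\in\mathrm{SEP}(n)$ and $Z\subseteq E^*$ with $G^*-Z$ planar, $|Z|\le k$, and $x(Z)\le\theta$. Deciding whether $x$ violates a DP inequality is in P if $k<\infty$ and $\theta<1$, and it is NP-complete otherwise.*

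## 6. Large Violations on the Torus

The violation in Section 5 is only $\varepsilon$, and a cutting-plane code might be content to miss it. At the other extreme, a violation of exactly one can be detected in any support graph. It requires $F=\varnothing$ and dominoes of weight zero, so it amounts to solving linear equations modulo two, as in Applegate et al. (1995) and Caprara et al. (2000). We show that the problem is hard at every fixed level below this extreme.

**Theorem 7.** *Fix $0<\gamma<1$. For $x\in\mathrm{SEP}(n)$ it is NP-hard to distinguish $\lambda(x)\ge1-\gamma$ from $\lambda(x)=0$. This holds even if $G^*$ is drawn on a torus and becomes planar when four edges of weight $1/4$ are deleted.*

**Proof.** Fix a rational $0<\eta\le\gamma/7$. Consider systems of linear equations modulo two with three variables in each equation. Håstad (2001) showed that it is NP-hard to distinguish *good* systems, where some assignment satisfies at least a fraction $1-\eta$ of the equations, from *bad* systems, where none satisfies more than a fraction $1/2+\eta$.

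Complementing all variables complements every left-hand side. Hence in a bad system every assignment also satisfies at least a fraction $1/2-\eta$. For the same reason, we may append a copy of the system with new variables and complemented right-hand sides. So assume that the equations are numbered $0,\dots,h-1$, and that the first half have right-hand side $0$ and the second half have right-hand side $1$.

Take $N=6h$ and $\varepsilon=0$. Tracks $6j,\dots,6j+5$ belong to equation $j$. If its variables are $\xi,\xi',\xi''$, label lanes $6j,\dots,6j+5$ with $\xi,\xi',\xi'',\xi,\xi',\xi''$. Give the *main* track $6j+3$ the weight $a_{6j+3}=(1-\eta)/h$, and give each other track the weight $\eta/(5h)$. Use $\lceil5h/\eta\rceil$ rounds, with all directions up. Let $b(k)$ be the right-hand side of the equation of track $k$. For each value of $b(k)$, the tracks have total weight $1/2$.

Add columns $\{r_0,r_1\}$ and $\{s_0,s_1\}$, in that order, before the cylinder, and a column $\{t_0,t_1\}$ after it. Add the following edges:

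- edges of weight $a_k$ that extend track $k$ to $s_{b(k)}$ and to $t_{b(k)}$;
- $r_0s_0$ and $r_1s_1$ of weight one, and $r_0s_1$ of weight $3\eta$;
- return edges $t_0r_1$ and $t_1r_0$ of weight $1/2$.

The tracks with a common value of $b(k)$ are consecutive. The skeleton can therefore be drawn on a torus, with the return edges making a half turn, and without these two edges it lies in an annulus. The point $x$ given by Theorem 3 thus has the stated form. By Lemma 4, it is enough to estimate the least cost of a legal coloring.

Suppose the system is good, and fix a best assignment. Set $y_0=0$, and obtain $y_{k+1}$ by adding to $y_k$ the value of the label of lane $k$. Then $y_{6j}=0$, and $y_{6j+3}$ is the left-hand side of equation $j$. Color track $k$ with $y_k$, and color $r_b,s_b,t_b$ with $b$. This coloring is legal and cuts both return edges. The tracks with $y_k\ne b(k)$ have total weight at most $2\eta$, and each is cut at both ends. Including $r_0s_1$, the cost is at most $7\eta\le\gamma$.

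Suppose the system is bad and some legal coloring costs less than one. Then $r_b$ and $s_b$ have the same color for $b=0,1$. There are three cases for the columns $\{s_0,s_1\}$ and $\{t_0,t_1\}$.

If both are monochromatic, then either both return edges are uncut or every extended track is cut. Either way the cost is at least one.

If exactly one is monochromatic, then one return edge is uncut. Also, $s_b$ and $t_b$ differ in color for one value of $b$, so extended tracks of total weight $1/2$ are cut. Again the cost is at least one.

If neither is monochromatic, then $r_0s_1$ is cut. Every track edge weighs at least $\eta/(5h)$, so some round has no cut track edge. Let $y$ give its colors. The lanes that are on define an assignment, and $y_{6j+3}+y_0$ is the left-hand side of equation $j$ under it. The main tracks with $y_k=b(k)$, and likewise those with $y_k\ne b(k)$, therefore have weight at least

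$$(1/2-\eta)(1-\eta)\ge1/2-3\eta/2.$$

All tracks of one of these two families are cut between $\{s_0,s_1\}$ and the round. The same is true between the round and $\{t_0,t_1\}$. The cost is at least $3\eta+2(1/2-3\eta/2)=1$.

Each case is a contradiction, so $\lambda(x)=0$. □

Theorems 5 and 7 concern worst-case points of SEP($n$). We do not claim that these points are extreme or that they arise from geometric instances, and Algorithm 1 has not been implemented. Our results do not settle the projective plane, or the other planarization method of Cook et al. (2007): the complexity of DP separation remains to be determined when shrinking one pair of nodes makes $G^*$ planar.
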